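# Uniform Consistency and the Conditional Hardness of Random Constraint Satisfaction Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether consistency can make a random binary CSP hard for every efficient algorithm, and not only for resolution. We introduce *uniform consistency*, a probabilistic form of path consistency. Assuming the planted CSP conjecture for noisy predicates over arbitrary finite alphabets, we show that uniform consistency allows a nearly satisfying assignment to be hidden in an instance that no polynomial-time test can tell from a random one.

Let the domain size $d$ be a large constant and let the fraction of nogoods be bounded away from 0 and 1, so that Model B and the flawless model are unsatisfiable at density $O(\log d)$. Under the conjecture, an assignment violating at most a $1/d$ fraction of the constraints can be hidden in these models up to density $\Omega(d/\log^2 d)$. In the flawless model, and in generalized flawless models with sparse cores, an exact solution can be hidden up to density $d^{\Omega(1)}$, so that efficient refutation succeeds on at most a tiny fraction of instances. For graph $d$-coloring, the method reaches average degree $(1-o(1))d^2$, the Kesten–Stigum threshold.

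## 1. Introduction

Random binary constraint satisfaction problems (CSPs) are used as benchmarks because they are expected to be hard. This expectation has had to be repaired twice. Achlioptas et al. (1997) found that the classical models are trivially unsatisfiable unless their constraints are very loose, which led Gent et al. (2001) to the arc-consistent *flawless* model. Gao and Culberson (2007) then found easy unsatisfiable subproblems in the flawless model at high density. They showed that enforcing path consistency gives exponential resolution complexity however tight the constraints are, and argued that hardness is governed by consistency rather than by tightness.

They also left two cautions. They could not say whether the flawless model is hard before its easy subproblems appear. More seriously, a resolution lower bound does not exclude other methods, such as Gaussian elimination. Later work has covered more proof systems. The resolution bounds of Mitchell (2002) and Molloy and Salavatipour (2003) were completed to a dichotomy by Chan and Molloy (2013). Under further conditions on the relations, there are lower bounds for affine hierarchies and polynomial calculus (Chan & Ng, 2025; Conneryd, Ghannane, & Pang, 2026). Each of these results concerns one family of algorithms.

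In this paper, we give a guarantee against all polynomial-time algorithms. Such a guarantee needs an assumption, and ours is the planted CSP conjecture for constraints of large arity, stated as Hypothesis 2.1. We show that this conjecture transfers to sparse binary models whenever their relations are *uniformly consistent* (Theorem 3.1). For a large fixed domain size $d$, the consequences are as follows.

1. Let the fraction of nogoods be bounded away from 0 and 1. Random instances of Model B and of the flawless model are indistinguishable from nearly satisfiable ones up to density $\Omega(d/\log^2d)$ (Theorem 3.2). Their satisfiability threshold is $O(\log d)$.
2. At the same tightness and up to density $d^{\Omega(1)}$, consistency allows the hidden assignment to be repaired to an exact solution (Theorem 3.3). This applies to the flawless model and to Gao and Culberson's recursive strongly 3-consistent model, and so conditionally settles both cautions in this range.
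3. A random graph of average degree at most $(1-\varepsilon)d^2$ is indistinguishable from a $d$-colorable one (Corollary 3.6).

Quietly hidden solutions were studied by Krzakala and Zdeborová (2009). Bandeira et al. (2021) used them as evidence that colorability of random regular graphs is hard to refute, with the quietness of their distribution left as a conjecture. Deriving hardness from random CSP hypotheses goes back to Feige (2002), and Barak, Kindler, and Steurer (2013) based such a hypothesis on pairwise independence. Bresler and Harbuzova (2026) give reductions among planted parity problems. We know of no published reduction from such a hypothesis to Model B or its flawless variants.

Tight constraints are the main difficulty. Pairwise independent constraints are the ones believed to be hard at linear density. But if two adjacent variables receive independent values, their constraint fails with probability equal to its fraction of nogoods. Our reduction allows a variable to depend arbitrarily on its earlier neighbors, and asks for pairwise independence only among those neighbors.

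## 2. Random Models for CSPs

We write $n$ for the number of variables, $m=\lfloor cn\rfloor$ for the number of constraints, $D$ for the domain, and $d=|D|$. A relation $R\subseteq D\times D$ is the set of allowed pairs, and the other pairs are its *nogoods*. The domain and the *density* $c$ are fixed as $n\to\infty$, and w.h.p. means with probability $1-o(1)$.

**Definition 2.1. (Random Binary CSP)** *Let $\mathcal P$ be a distribution on relations, with rational probabilities. An instance of $\mathrm{CSP}_{n,m}(\mathcal P)$ has constraint graph $G(n,m)$. Each edge is oriented at random and receives an independent relation from $\mathcal P$.*

Because orientations are random, we may assume that $\mathcal P$ is invariant under transposition.

**Definition 2.2. ($\mathcal B^{d,t}_{n,m}[\mathcal L]$, Gao & Culberson, 2007)** *Let $\mathcal L$ be a set of relations, called cores. To draw a relation, choose $L\in\mathcal L$ at random and take a uniformly random $t$-subset of $(D\times D)\setminus L$ as the nogoods.*

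Put $p=t/d^2$ and $\rho=1-p$. The *core degree* is the largest number of pairs in a row or column of a core. We call the model *arc-consistent* if every core meets every row and column. We call it *cycle-consistent* if, in addition, every instance whose constraint graph is a cycle is satisfiable. The strongly 3-consistent and weakly 4-consistent models of Gao and Culberson are cycle-consistent. Our main examples are:

1. Model B, where $\mathcal L=\{\emptyset\}$;
2. the flawless model, where $\mathcal L$ consists of all bijections; and
3. their recursive strongly 3-consistent model, with $d=3^i$, all block-respecting bijections, and core degree $2^i\le d^{2/3}$.

These models are *unbiased*: every pair is a nogood with probability $p$. An unbiased model has $d^n(1-p)^m$ solutions in expectation, so it is w.h.p. unsatisfiable for $c>(\ln d)/p$. For $c>8(\ln d)/p$, a Chernoff bound shows that w.h.p. every assignment violates at least $pm/2$ constraints.

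Two sequences of distributions are *indistinguishable* if the acceptance probabilities of every polynomial-size circuit family differ by $o(1)$ on them.

We now describe the assumption. Let $y\in\mathbb Z_q^N$ be a uniformly random secret. A *literal* is a pair $(i,s)\in[N]\times\mathbb Z_q$, and its *value* is $y_i+s$. Given a distribution $\pi$ on $\mathbb Z_q^K$, a *planted sample* is obtained by drawing a tuple from $\pi$ and replacing each entry, independently, by a uniformly random literal with that value. We call $\pi$ *$r$-wise uniform* if any $r$ of its coordinates are jointly uniform.

**Hypothesis 2.1. (Planted CSP Conjecture)** *Fix $q\ge2$, $K\ge r\ge2$, and an $r$-wise uniform distribution $\pi$ on $\mathbb Z_q^K$ with full support. Then $\lfloor N^{r/2}\rfloor$ planted samples with a common secret are indistinguishable from equally many uniformly random $K$-tuples of literals.*

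This is the planted model of Feldman, Perkins, and Vempala (2015), taken over a general alphabet and with variables drawn with replacement. Our proof uses both features. Full support means that a constant fraction of the samples are noise, which defeats Gaussian elimination.

Known efficient algorithms need about $N^{(r+1)/2}$ samples, a factor $\sqrt N$ more than the hypothesis provides. Feldman et al. prove matching statistical query lower bounds in the Boolean case, and Kothari et al. (2017) prove sum-of-squares lower bounds for the corresponding refutation problem. Remark A.1 verifies our exact formulation for low-degree tests.

## 3. Uniform Consistency, Hidden Solutions, and Hard Random CSP Models

Consider constraints $R_1,\dots,R_k$ that join one central variable to $k$ leaves. Path consistency says that any values of two leaves extend to the center. We ask for a single distribution on solutions in which all pairs of leaf values are equally likely.

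**Definition 3.1.** *Relations $R_1,\dots,R_k$ are **uniformly consistent** if there is a random tuple $(a,b_1,\dots,b_k)$ such that*

1. *$(a,b_i)\in R_i$ for every $i$;*
2. *$a$ and each $b_i$ are uniformly distributed; and*
3. *$b_1,\dots,b_k$ are pairwise independent.*

*The distribution of the tuple is called a witness.*

The property passes to subfamilies. It can be tested by a linear program whose size does not depend on $n$.

**Theorem 3.1.** *Assume Hypothesis 2.1. Fix $\mathcal P$, $c>0$, $k\ge2$ and $\varepsilon>0$, and let*
$$\theta=P\{k\text{ independent relations from }\mathcal P\text{ are not uniformly consistent}\}+P\{\mathrm{Poisson}(2c)>k\}.$$
*There is a polynomial-time generator of an instance $I$, an assignment $x$ and a set $U$ of variables such that*

1. *$I$ is indistinguishable from $\mathrm{CSP}_{n,m}(\mathcal P)$;*
2. *$x$ satisfies every constraint of $I$ that has no variable in $U$; and*
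3. *w.h.p. $|U|\le(\theta+\varepsilon)n$.*

*Proof.* See Appendix A.1. □

### 3.1 The Layered Generator

For later use, we let the hidden values lie in a finite set $\Sigma$. Each relation $R$ is represented by a relation $\widehat R$ on $\Sigma$, compatibly with transposition. For Theorem 3.1, take $\Sigma=D$ and $\widehat R=R$. The parameters are a large integer $T$ and a small rational $\eta>0$.

1. Draw $m+\lceil\sqrt n\rceil$ independent constraints, each with a uniform scope in $[n]^2$ and a relation from $\mathcal P$. Split the variables into fixed layers $V_1,\dots,V_T$ of nearly equal size. A constraint between two different layers *belongs to* its variable in the higher layer.

2. Process the layers in increasing order. Suppose the constraints belonging to $u$ have relations $R_1,\dots,R_j$, read from the side of $u$, and lead to layers $s_1,\dots,s_j$. Call $u$ *ordinary* if $j\le k$ and $\widehat R_1,\dots,\widehat R_j$ are uniformly consistent.

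   (a) If $u$ is ordinary, let $\mu$ be the mixture of a fixed witness, with weight $1-\eta$, and the uniform distribution, with weight $\eta$. Draw
   $$(x_u,v_1,\dots,v_j)\in\Sigma\times V_{s_1}\times\dots\times V_{s_j}$$
   with probability proportional to $\mu(x_u,x_{v_1},\dots,x_{v_j})$. Move the lower end of the $i$th constraint to $v_i$.

   (b) Otherwise, draw $x_u$ uniformly and leave the constraints in place.

3. Delete loops and constraints that repeat an earlier pair of variables. Output the first $m$ remaining constraints, or all of them if fewer remain.

The reduction must carry out Step 2 without knowing any hidden value. It gives each variable a *name*, a tuple of literals whose values sum to $x_u$. One planted sample proposes a name for $u$ and names for its lower neighbors. The reduction waits for a sample in which all the proposed neighbor names are already in use.

This takes far more than $n$ samples, so the dependence between $u$ and a neighbor might become visible. However, that dependence involves both names in full, and lengthening the name of $u$ raises the number of samples that can safely be used. Names therefore grow from each layer to the next. Since the number of layers is constant, so is the arity.

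### 3.2 Models with Tight Constraints

Random relations turn out to be uniformly consistent in very large numbers.

**Theorem 3.2.** *Assume Hypothesis 2.1. For every $\delta\in(0,1/2]$ there is $\kappa>0$ such that the following holds for all large $d$. Let the core degree be at most $\sqrt d$, let $\delta\le t/d^2\le1-\delta$, and let $1\le c\le\kappa d/\ln^2d$. Then a polynomial-time generator produces an instance indistinguishable from $\mathcal B^{d,t}_{n,m}[\mathcal L]$, together with an assignment that w.h.p. violates at most $m/d$ constraints.*

*Proof.* See Appendix A.3. □

For Model B some violations are unavoidable, because its flawed variables can be found efficiently. Enforcing consistency removes this obstacle.

**Theorem 3.3.** *Assume Hypothesis 2.1. Let $\delta\in(0,1/2]$, put $\gamma=\delta/(60\ln(1/\delta))$, and let $d$ be sufficiently large. Let $\mathcal B^{d,t}_{n,m}[\mathcal L]$ be arc-consistent with core degree at most $d^{2/3}$, let $\delta\le t/d^2\le1-\delta$, and let $c\le d^\gamma$. Then a polynomial-time generator produces an instance indistinguishable from $\mathcal B^{d,t}_{n,m}[\mathcal L]$, and also outputs a solution of it*

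1. *with probability at least $1-\exp(-d^{1/3})-o(1)$; and*
2. *w.h.p., if the model is cycle-consistent.*

*Proof.* See Appendix A.4. □

The proof hides a short list of interchangeable values at each variable. The lists insulate the few damaged variables from the rest of the instance, and consistency solves the damaged part.

A *refutation algorithm* is one that answers "unsatisfiable" only when this is true.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, let the model be unbiased and let $(\ln d)/p<c\le d^\gamma$. A random instance is w.h.p. unsatisfiable. Yet every polynomial-time refutation algorithm succeeds with probability at most $\exp(-d^{1/3})+o(1)$, and with probability $o(1)$ if the model is cycle-consistent. Moreover, every polynomial-time solver finds a solution of the generated instance with probability $o(1)$.*

*Proof.* A better refutation algorithm or solver would distinguish the two distributions. □

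### 3.3 Limits to Uniform Consistency

**Lemma 3.5.** *If $k$ relations with $t\ge1$ nogoods each are uniformly consistent, then $k\le(d-1)(d^2-t)/t$.*

*Proof.* Let $f_1,\dots,f_{d-1}$ be an orthonormal basis of the mean-zero functions on $D$. Under a witness, the variables $f_h(b_i)$ are orthonormal. Bessel's inequality gives
$$\sum_{i}\sum_{g,h}E[f_g(a)f_h(b_i)]^2\le d-1.$$
The inner sum equals $d^2\sum_{v,w}P\{a=v,b_i=w\}^2-1$. By Cauchy–Schwarz, this is at least $t/(d^2-t)$. □

Thus Theorem 3.2 is within a factor $O(\log^2d)$ of the limit of the method. For coloring, the limit is attained.

**Corollary 3.6.** *Assume Hypothesis 2.1. For every $\varepsilon>0$, all large $d$, and $2c\le(1-\varepsilon)d^2$, a polynomial-time generator produces a graph that is indistinguishable from $G(n,m)$ and is w.h.p. $d$-colorable.*

*Proof.* Use $q=d-3$ colors and $k=(q-1)^2$. Choose the central color uniformly, and give the leaves a random arrangement of $q-1$ copies of each other color. Two leaves agree with probability $(q-2)/(k-1)=1/q$. By symmetry, this is a witness.

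In Theorem 3.1, $\theta$ is exponentially small in $d^2$. We may therefore make $|U|\le\alpha n$, where $\alpha=d^{-O(1)}$ is the constant of Lemma A.3. By that lemma, w.h.p. every subgraph on $U$ has a vertex of degree at most two. Color $U$ with the three spare colors. □

Semidefinite programming refutes $d$-colorability above average degree $(4+o(1))d^2$ (Banks & Trevisan, 2019). So the range in Corollary 3.6 is optimal up to a factor of about four.

## 4. Conclusions and Future Directions

Under the planted CSP conjecture, a consistency property of the relations makes sparse random binary CSPs hard for all efficient algorithms, even when most value pairs are forbidden. The hardness extends polynomially beyond the satisfiability threshold, and it comes with an explicit generator of hard satisfiable instances.

Our estimates need large domains and say nothing about the sizes used in experiments. We obtain exact solutions only up to density $d^\gamma$, and do not know whether they can be hidden up to density $\Omega(d)$. We also do not know whether a weaker assumption, such as the hardness of noisy parities, suffices for tight constraints.

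## Appendix A: Proofs of the Theorems

### A.1 Proof of Theorem 3.1

The three lemmas in this subsection hold for any $\Sigma$ and $\widehat R$, with $\theta$ defined from the relations $\widehat R$.

**Lemma A.1.** *Under Hypothesis 2.1, the generated instance is indistinguishable from $\mathrm{CSP}_{n,m}(\mathcal P)$.*

*Proof.* Identify $\Sigma$ with $\mathbb Z_q$. Define
$$\sigma_0=0,\qquad\sigma_s=2k(\sigma_{s-1}+1)+2,\qquad h=\sigma_T,\qquad h_s=h+\sigma_s,\qquad g_s=(h-\sigma_s)/2.$$
Put $N=\lceil n^{1/h}\rceil$, and let $w=qN$ be the number of literals. A name in layer $s$ is a tuple of $h_s$ literals, and its value is the sum of their values.

*The source distribution.* The *profile* of an ordinary variable consists of its layer $s$, the layers $s_1,\dots,s_j$ and the relations $R_1,\dots,R_j$. There are finitely many profiles, and each determines its distribution $\mu$.

For each profile, form a block of coordinates divided into groups. The *head* has $h_s$ name coordinates and two pads of $g_s$ coordinates each, which is $2h$ in all. The $i$th *leaf* has $h_{s_i}\ge h$ coordinates. To fill the block, draw $(a,b_1,\dots,b_j)$ from $\mu$. Then choose the coordinates uniformly, subject to leaf $i$ having sum $b_i$ and to
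$$\textstyle\sum(\text{name})+\sum(\text{first pad})-\sum(\text{second pad})=a.$$
Let $\pi$ be the product of these block distributions. It has full support.

We claim that $\pi$ is $(3h-1)$-wise uniform. A proper subset of a group is uniform and independent of the other groups. Within a block, a set of fewer than $3h$ coordinates contains in full either the head alone or at most two leaves. The corresponding entries of $(a,b_1,\dots,b_j)$ are jointly uniform by Definition 3.1, which proves the claim.

Hypothesis 2.1 thus applies to $\lfloor N^{(3h-1)/2}\rfloor$ samples. Give each of the $n$ variables its own batch of $\Theta(N^{(h-1)/2})$ samples.

*The reduction.* Run Steps 1 and 3 unchanged, and replace Step 2 as follows. Every variable receives a name and a *tag*. The tag is one plus the number of earlier variables in its layer with the same name. A variable that is not ordinary receives a uniformly random name.

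For an ordinary $u$, go through its batch, looking only at the block for its profile. Attach an independent uniform tag from $[N]$ to each leaf. *Accept* the sample if

- its two pads are the same tuple of literals, and
- for each $i$, leaf $i$ and its tag are the name and tag of some $v_i\in V_{s_i}$.

The first accepted sample gives $u$ the name in its head and the neighbors $v_1,\dots,v_j$. Abort if a batch has no accepted sample or if a tag exceeds $N$. The reduction runs in polynomial time and does not use the secret.

*Planted samples.* Fix the secret, and let $x_v$ be the value of the name of $v$. Every element of $\mathbb Z_q$ is the value of exactly $N$ literals. So, given $(a,b_1,\dots,b_j)$, each group is a uniform tuple of literals subject to its one equation. Given the past, the probability that a fresh sample is accepted with name $z$ and neighbors $v_1,\dots,v_j$ is therefore
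$$\mu(\mathrm{value}(z),x_{v_1},\dots,x_{v_j})\cdot q^{j+1}\,w^{-h_s-g_s}\prod_{i=1}^j\frac{w^{-h_{s_i}}}{N}.\tag{A.1}$$
Only the first factor depends on $z,v_1,\dots,v_j$. Hence, conditionally on acceptance, $(x_u,v_1,\dots,v_j)$ has exactly the distribution of Step 2(a), and the name of $u$ is uniform among names of value $x_u$.

Next we bound the probability of an abort. Sum (A.1) over all outcomes, using $\mu\ge\eta q^{-j-1}$, $|V_{s_i}|=\Theta(N^h)$ and $s_i<s$. A sample is accepted with probability
$$\Omega\big(N^{-g_s-k(\sigma_{s-1}+1)}\big)=\Omega\big(N^{1-h/2}\big).$$
So a batch fails with probability $\exp(-\Omega(\sqrt N))$. A given name in layer $s$ is used more than $N$ times with probability at most $(nq/w^{h_s})^N\le N^{-N}$. There are polynomially many batches and names, so an abort has probability $o(1)$. The output is thus within total variation distance $o(1)$ of the generated instance.

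*Uniform samples.* These are the planted samples obtained when every $\mu$ is uniform, so the same calculation applies. Step 2 now resamples lower ends uniformly within their layers, which preserves the distribution of Step 1. The expected number of loops and repetitions is $O(1)$. Hence the output is within distance $o(1)$ of $\mathrm{CSP}_{n,m}(\mathcal P)$.

A circuit that distinguishes the two outputs for infinitely many $n$ would therefore contradict Hypothesis 2.1. □

**Lemma A.2.** *W.h.p. each value is taken by a $1/|\Sigma|+o(1)$ fraction of each layer. The generator can find a set $U$, w.h.p. of size at most $(\theta+\eta+c/T+o(1))n$, such that $(x_u,x_v)\in\widehat R$ for every constraint $R(u,v)$ with $u,v\notin U$.*

*Proof.* Use induction on the layers. Given Step 1 and the lower layers, the choices in the next layer are independent. For an ordinary $u$, the law of $(x_u,x_{v_1},\dots,x_{v_j})$ is within $o(1)$ of $\mu$. So $x_u$ is asymptotically uniform, and some constraint belonging to $u$ fails with probability at most $\eta+o(1)$. The law of large numbers completes the induction.

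Put into $U$ these failing variables, all variables that are not ordinary, and one variable of each constraint inside a layer. A variable fails to be ordinary with probability at most $\theta+o(1)$, and a constraint lies inside a layer with probability $1/T+o(1)$. Changing one constraint in Step 1 changes these last two counts by $O(1)$, so both are concentrated. □

Theorem 3.1 follows by taking $\eta+c/T<\varepsilon$. □

We also need to know that generated instances are locally sparse. Let $\mathcal E$ be the event that each value is taken by at least a $1/(2|\Sigma|)$ fraction of each layer. It holds w.h.p. Put $\lambda=1+8c|\Sigma|$ and $\alpha=(8\lambda)^{-5}$.

**Lemma A.3.** *Given the relations drawn in Step 1, the probability that $\mathcal E$ holds and that $f$ specified constraints end on specified ordered pairs is at most $(2|\Sigma|/n^2)^f$. W.h.p. every nonempty set of $s\le\alpha n$ variables spans fewer than $5s/4$ output constraints.*

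*Proof.* A constraint has a given upper end in a given position, and its lower end in a given layer $V_i$, with probability $|V_i|/n^2$. Expose Step 2 layer by layer, stopping if $\mathcal E$ fails. Once their values are chosen, the lower ends are independent and uniform in sets of size at least $|V_i|/(2|\Sigma|)$. Constraints that are not moved have uniform scopes. This proves the first statement.

Summing over constraints and orientations, a given graph with $f$ edges occurs together with $\mathcal E$ with probability at most $(\lambda/n)^f$. On $\mathcal E$, the expected number of subgraphs with $s$ vertices and $f\ge s$ edges is therefore at most
$$\binom ns\binom{\binom s2}{f}\Big(\frac\lambda n\Big)^f\le(4\lambda)^s\Big(\frac{2\lambda s}{n}\Big)^{f-s}.\tag{A.2}$$
For $f=\lceil5s/4\rceil$ and $s\le\alpha n$, this is at most $2^{-s}$, and it tends to zero for each fixed $s$. Its sum over $s$ is thus $o(1)$. □

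### A.2 A Criterion for Uniform Consistency

The next lemma turns approximate pairwise independence into an exact witness. Separating by a quadratic function is the method used by Austrin and Håstad (2011) for random predicates. Unless stated otherwise, densities and norms refer to the uniform measure.

Let $R_1,\dots,R_k$ be relations on $\Sigma$, with $k\ge2$. For each $a$, let $\nu_i^a$ be a distribution on $\{b:(a,b)\in R_i\}$. Draw $a$ uniformly, and then draw $b_i,b_i'\sim\nu_i^a$, all independently. Let $P_0$ be the law of $(a,b_1,\dots,b_k)$.

**Lemma A.4.** *Let $P_1$ be a distribution on solutions $(a,b_1,\dots,b_k)$ under which $a$ is uniform. Suppose that, for all $i\ne j$,*

1. *in the experiment above, the density of $(b_i,b_j)$ is at most 2 and that of $(b_i,b_i',b_j,b_j')$ is at least $1/2$; and*
2. *under $(P_0+P_1)/2$, the density of $(b_i,b_j)$ is within $1/(1200k)$ of 1.*

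*Then $R_1,\dots,R_k$ are uniformly consistent.*

*Proof.* Suppose not. By the separating hyperplane theorem, there is a function
$$Q=Q_0(a)+\sum_iQ_i(b_i)+\sum_{i<j}Q_{ij}(b_i,b_j)$$
that is positive on all solutions and has uniform mean zero. We may take each summand to have uniform mean zero in each argument. Put $\Lambda_1=\sum\|Q_i\|_1$, $\Lambda_2=\sum\|Q_{ij}\|_1$ and $\bar r=E_{P_0}Q>0$. Since $E_{P_1}Q>0$, condition 2 gives
$$\bar r\le\frac{\Lambda_1+\Lambda_2}{600k}.\tag{A.3}$$

Fix $a$ and write $Q(a,\cdot)=r+\sum f_i+\sum f_{ij}$, where each $f_i$ and $f_{ij}$ has mean zero in each argument under the measures $\nu_i^a$. The average of $r$ over $a$ is $\bar r$. Since $r+f_i\ge0$, we have $E|f_i|\le2r$.

Let $g_{ij}$ be the function $\frac14\operatorname{sgn}f_{ij}$, centered in both arguments, so that $|g_{ij}|\le1$. Given a matching on $[k]$, reweight $\prod\nu_i^a$ by the product of $1-g_{ij}$ over the matched pairs. This is a distribution on solutions, and under it $Q$ has mean $r-\frac14\sum E|f_{ij}|$, summed over the matching. That sum is therefore at most $4r$. As $k$ matchings cover all pairs,
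$$\sum_{i<j}E|f_{ij}|\le4kr.$$

The double difference $F(b_i,b_j)-F(b_i',b_j)-F(b_i,b_j')+F(b_i',b_j')$ is the same for $F=f_{ij}$ and $F=Q_{ij}$. Given $a$, its mean absolute value is at most $4E|f_{ij}|$. Under the uniform measure, it is at least $\|Q_{ij}\|_1$ by Jensen's inequality. Averaging over $a$ and using condition 1 gives $\Lambda_2\le32k\bar r$.

Finally, $f_i(b)$ equals $Q_i(b)+\sum_jE_{b_j\sim\nu_j^a}Q_{ij}(b,b_j)$ up to a constant. Taking the difference at $b_i$ and $b_i'$ and averaging in the same way gives
$$\tfrac12\|Q_i\|_1\le4\bar r+4\sum_{j\ne i}\|Q_{ij}\|_1.$$
So $\Lambda_1\le8k\bar r+16\Lambda_2$. Then $\Lambda_1+\Lambda_2\le552k\bar r$, contradicting (A.3). □

In the next two subsections, we condition on the cores and compare each relation with its *independent version*. In that version, each pair outside the core $L$ is a nogood independently, with probability $t/(d^2-|L|)$. The most likely number of nogoods is then $t$. Hence passing to the true model multiplies the probability of an event involving $j$ relations by at most $(d^2+1)^j$.

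### A.3 Proof of Theorem 3.2

Put $\epsilon=\sqrt{(\ln d)/d}$ and $k=\lceil20\kappa d/\ln^2d\rceil$. Implied constants depend only on $\delta$. We show that $k$ random relations are uniformly consistent with probability at least $1-d^{-4}$.

*Choosing $P_0$.* Regard an array $F$ as the operator $(Ff)(a)=E_bF(a,b)f(b)$ on $L^2(D)$, and let $J$ be the all-ones array. Let $F_i$ be the indicator of $R_i$ divided by $\rho$. With probability at least $1-d^{-4}$, for all $i\ne j$ and all arguments:

- all row and column averages of $F_i$, and all averages $E_aF_i(a,b)F_j(a,b')$, are $1+O(\epsilon)$;
- $E_aF_i(a,b_1)F_i(a,b_2)F_j(a,b_3)F_j(a,b_4)\ge3/4$; and
- $\|F_i-J\|_{\rm op}=O(\epsilon)$.

The first two statements follow from Hoeffding's inequality and a union bound in the independent version. For the third, a $d\times d$ matrix with independent, centered, bounded entries has spectral norm $O(\sqrt d)$ except with probability $e^{-d}$ (Vershynin, 2018, Theorem 4.4.5). The cores contribute $O(d^{-1/2})$ to each estimate.

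Let $F_i'$ be $F_i$ with each row rescaled to average 1. Write its column averages as $1+u_i(b)$. Then $u_i=O(\epsilon)$ has mean zero, so $\|F_i'u_i\|_2=O(\epsilon^2)$. Define
$$W_i(a,b)=F_i'(a,b)\big(1-u_i(b)+(F_i'u_i)(a)\big).$$
Its row averages are exactly 1, and its column averages are $1+O(\epsilon^2)$. Entrywise, $W_i=(1+O(\epsilon))F_i$, so the three estimates persist, with $1/2$ in place of $3/4$. Take $\nu_i^a(b)=W_i(a,b)/d$. Condition 1 of Lemma A.4 then holds.

Write the pair densities of $P_0$ as $1+M_{ij}$. The entries of $M_{ij}$ are $O(\epsilon)$, and its row and column averages are $O(\epsilon^2)$. It differs from $(W_i-J)^*(W_j-J)$ by entries of size $O(\epsilon^2)$, so $\|M_{ij}\|_{\rm op}=O(\epsilon^2)$.

*Choosing $P_1$.* Fix $a$ and put $\Gamma=40\ln d$. Consider families $G=(G_{ij})$ with $G_{ii}=0$ and $G_{ij}(b,b')=G_{ji}(b',b)$, defined on the supports of the $\nu_i^a$ and centered in each argument under these measures. Let $\|G\|$ be the maximum of
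$$\Gamma\max|G_{ij}(b,b')|,\qquad\sqrt\Gamma\,\max_{i,b}\Big(\sum_jE_{b'\sim\nu_j^a}G_{ij}(b,b')^2\Big)^{1/2},$$
and the operator norm of $G$ on $\bigoplus_iL^2(\nu_i^a)$.

Let $G*G$ be the operator square of $G$ with its diagonal blocks removed. Then $\|G*G\|\le2\|G\|^2$. Indeed, Cauchy–Schwarz bounds its entries, each row of $G^2$ is $G$ applied to a row of $G$, and removing the diagonal blocks at most doubles the operator norm.

Let $H^a$ be the family $(-2M_{ij})$, centered under the $\nu_i^a$. As $W_i=O(1)$, the three quantities for $H^a$ are $O(\Gamma\epsilon)$, $O(\epsilon\sqrt{\Gamma k})$ and $O(k\epsilon^2)$. So $\|H^a\|\le1/4$ if $\kappa$ is small and $d$ is large. The map $G\mapsto2H^a-\frac14G*G$ then sends the unit ball into itself. By Brouwer's theorem, some $G$ with $\|G\|\le1$ satisfies
$$\tfrac12G+\tfrac18G*G=H^a.$$

Declare each index *passive* independently with probability $1/2$, and draw $b_l\sim\nu_l^a$ independently for the passive indices. Then draw the remaining $b_i$ independently, with density $1+\tau_i$ relative to $\nu_i^a$, where
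$$\tau_i(b)=\sum_{l\text{ passive}}G_{il}(b,b_l).$$
For the moment, allow these densities to be negative. Relative to $\nu_i^a\times\nu_j^a$, the pair $(b_i,b_j)$ has density $1$, $1+G_{ij}$ or $1+\frac12(G*G)_{ij}$, according as two, one or none of $i,j$ are passive. Its overall density is thus $1+H^a_{ij}$.

By Bernstein's inequality, $P\{|\tau_i(b)|>1\}\le2e^{-3\Gamma/8}=2d^{-15}$. If this happens for any $i$ and $b$, replace every $\tau_i$ by zero. We obtain a probability distribution on solutions, and the pair densities relative to the uniform measure change by $O(d^{-9})$. Averaging over a uniform $a$ defines $P_1$.

*The pair densities of $P_1$.* The difference $H_{ij}^a+2M_{ij}$ consists of three centering terms. One is a multiple of $(W_jM_{ij}(b,\cdot))(a)$. Its $L^2$ norm in $a$ is $O(\epsilon^2)$, because $M_{ij}(b,\cdot)$ has mean $O(\epsilon^2)$ and size $O(\epsilon)$, while $\|W_j-J\|_{\rm op}=O(\epsilon)$. The second term is symmetric to the first. The third is an average of the first over $b$, with bounded weights. Hence the pair densities of $P_1$ are
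$$(1+M_{ij})(1-2M_{ij})+O(\epsilon^2)=1-M_{ij}+O(\epsilon^2).$$
Since $k\epsilon^2\to0$ as $d\to\infty$, condition 2 of Lemma A.4 holds.

Now apply Theorem 3.1. As $2c\le k/10$, we have $\theta\le d^{-4}+2^{-k}$, so we may arrange that $|U|\le3d^{-4}n$ w.h.p. In the random model, $\sum_v\deg(v)^2\le7c^2n$ w.h.p. This can be checked efficiently, so it also holds w.h.p. for the generated instance. By Cauchy–Schwarz, at most $\sqrt{21}\,cn/d^2\le m/d$ constraints meet $U$. □

### A.4 Proof of Theorem 3.3

Put
$$\ell=\Big\lfloor\frac{\ln d}{40\ln(1/\delta)}\Big\rfloor,\qquad k=\lceil20d^\gamma\rceil,\qquad\beta=\exp(-d^{2/5}).$$
Then $\delta^{4\ell}\ge d^{-1/10}$, and $kp^\ell\le ke^{-\delta\ell}\to0$ as $d\to\infty$. Split $D$ into nearly equal blocks $D_1,\dots,D_\ell$.

A *column* of a family $R_1,\dots,R_j$ is a set $\{a:(a,b)\in R_i\}$, indexed by $(i,b)$. Rows are defined symmetrically. Call the family *regular* if

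1. any $s\le4\ell$ columns with distinct indices, taken from at most four relations, have $(1\pm d^{-1/5})\rho^s|D_l|$ common elements in each block $D_l$;
2. the same holds for any $s\le\ell$ distinct rows of one relation; and
3. any $\ell$ distinct columns of one relation cover all but at most $2p^\ell d$ values.

Subfamilies of a regular family are regular.

**Lemma A.5.** *A family of at most $k$ independent relations from the model is regular with probability at least $1-\beta$.*

*Proof.* In the independent version, each count is a sum of independent indicators, and its target value is at least $d^{9/10}/(2\ell)$. The cores affect at most $4\ell d^{2/3}$ of the indicators, and they change the nogood probability by $O(d^{-1/3})$. Both effects give relative error $o(d^{-1/5})$ in the mean. By the Chernoff bound, each condition fails with probability $\exp(-\Omega(\sqrt d/\ell))$. There are $\exp(O(\ln^2d))$ conditions, each involving at most four relations. □

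*Hiding lists.* Let $\Sigma=D_1\times\dots\times D_\ell$, whose elements we call lists. Let $\widehat R$ contain a pair of lists when all $\ell^2$ pairs of their entries lie in $R$.

Suppose $R_1,\dots,R_k$ is regular. For a list $a$, let $\nu_i^a$ be uniform on the lists that $\widehat R_i$ allows with $a$. By property 2, these form a fraction $\rho^{\ell^2}(1\pm d^{-1/5})^\ell$ of $\Sigma$. By property 1, the pair densities of $P_0$ are $1\pm4\ell d^{-1/5}$. The fourfold densities are at least $1/2$, since repeated columns only increase $\rho^s$. As $\gamma<1/5$, Lemma A.4 applies with $P_1=P_0$. So $\widehat R_1,\dots,\widehat R_k$ are uniformly consistent.

Run the generator with these lists and with $\eta+c/T<\beta$. Its instance is indistinguishable from the model by Lemma A.1. By Lemma A.2, w.h.p. $|U|\le(2\beta+2^{-k})n$. Every constraint avoiding $U$ is satisfied by any choice of entries from the two lists.

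*Isolating the damage.* Let $Y$ be the set of variables that have degree above $k$, or whose relations, read from their side, are not regular. In the random model, $n^{-1}\sum_{v\in Y}(1+\deg v)$ converges in probability to a limit that is at most
$$E[(1+Z)\mathbf 1_{Z>k}]+(k+1)\beta\le(k+1)(2^{-k}+\beta),\qquad Z\sim\mathrm{Poisson}(2c).$$
The sum can be computed efficiently, so by Lemma A.1 the same holds for the generated instance.

Let $B_0$ consist of $U$, $Y$ and all neighbors of $Y$. The constants of Lemma A.3 satisfy $\lambda,\ 1/\alpha=\exp(O(\ln^2d))$. So for large $d$, w.h.p. $|B_0|\le\alpha n/3$.

In the manner of Łuczak (1991), repeatedly add to $B_0$ any variable with at least two neighbors in the current set, and call the final set $B$. After $2|B_0|$ additions we would have $3|B_0|$ variables spanning at least $4|B_0|$ constraints, contrary to Lemma A.3. Thus w.h.p. $|B|\le\alpha n$. Every variable outside $B$ has at most one neighbor in $B$.

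For $v\in B$, let $A_v$ be the set of values that are compatible with some entry of the list of each neighbor outside $B$. Any solution on $B$ with values in the sets $A_v$ extends to the whole instance: each outside variable takes an entry compatible with its neighbor in $B$, if it has one. If $v\in Y$, then $A_v=D$. Otherwise, property 3 gives
$$|D\setminus A_v|\le2kp^\ell d<\rho^2d/2.$$

*Solving the damaged part.* In the sub-instance on $B$, repeatedly delete a variable that has at most one remaining constraint, or exactly two that form a regular pair. A solution of what is left extends to the deleted variables in reverse order:

- If $v\in Y$, then $A_v=D$, and arc consistency or property 1 supplies a value.
- If $v\notin Y$, property 1 supplies more than $\rho^2d/2$ values, and one of them lies in $A_v$.

Consider a remaining component, with $s$ vertices and $f$ edges. Its minimum degree is at least two and $s\le f<5s/4$, so more than $s/2$ of its vertices have degree exactly two. At least $s/6$ of these are pairwise nonadjacent. Their pairs of constraints are disjoint, and none of the pairs is regular. For specified constraints and orientations, this has probability at most $\beta^{s/6}$. By Lemma A.3 and the count in (A.2), the expected number of such subgraphs on $\mathcal E$ is at most
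$$(4\lambda\beta^{1/6})^s(2\lambda s/n)^{f-s}.$$

The sum over $s\le\alpha n$ and $f>s$ is $O(1/n)$, so w.h.p. only cycles remain. The sum over $f=s\ge3$ is at most $\exp(-d^{1/3})$ for large $d$. This proves part 1.

Every variable on a remaining cycle has a pair of relations that is not regular. It therefore lies in $Y$ and has $A_v=D$. In a cycle-consistent model each such cycle has a solution, which dynamic programming finds. This proves part 2. □

**Remark A.1.** *Hypothesis 2.1 holds for low-degree tests.* Let $L_y$ be the likelihood ratio of one planted sample with secret $y$. Expanding in characters of $\mathbb Z_q^K$ gives
$$\langle L_y,L_{y'}\rangle=\sum_\chi|\widehat\pi(\chi)|^2\prod_{j=1}^KE_{i\in[N]}\,\chi_j(y_i-y_i').$$
Every nonconstant term has at least $r+1$ nontrivial factors. For independent $y$ and $y'$, each such factor is sub-Gaussian at scale $N^{-1/2}$. With $S=\lfloor N^{r/2}\rfloor$ samples, the component of the overall likelihood ratio that involves exactly $j$ samples has squared norm
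$$\binom Sj\,E\big(\langle L_y,L_{y'}\rangle-1\big)^j\le\big(Cj^{(r+1)/2}N^{-1/2}\big)^j,$$
where $C$ depends only on $\pi$. The sum over $1\le j\le N^{1/(2r+2)}$ is $o(1)$.
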